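# Average-case and smoothed polynomial bounds for the criss-cross method on Gaussian and on well-conditioned quadratic programs

Claude

*Autonomous unpublished manuscript*

**Key words:** criss-cross method, least index rule, quadratic programming, average case, smoothed analysis.

**Abstract.** The least index criss-cross method is finite for convex quadratic programs, but exponential in the worst case. We prove three polynomial bounds for problems with $N$ complementary pairs.

For a P-matrix whose complementary tableaus have bounded norm, the method has polynomial smoothed complexity if the indices are ordered at random and the right hand side is perturbed by Gaussian noise. The exponent depends on the norm bound.

For Gaussian quadratic programs whose dimensions satisfy two linear inequalities, the unmodified method makes $N^{3/2+o(1)}$ pivots on average, outside an event of probability at most $1/N$. Singular Hessians and ordinary inequality constraints are allowed. Linear programs are not covered.

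Finally, for P-matrices with bounded tableaus, a randomized modification that still reads only signs runs in expected polynomial time for every right hand side.

## 1 Introduction

Klafszky and Terlaky [12] extended the finite criss-cross method to convex quadratic programming (QP). Their algorithms choose pivots by signs and least indices alone. In the definite case their Algorithms I and III reduce to Murty's Bard type scheme [14]. They regarded the method as efficient in that case and doubted its efficiency in general, without proving either opinion.

Finiteness was later extended to sufficient matrices [7]. The worst case is exponential for linear programs [16], for triangular P-matrices [15] and for symmetric positive definite matrices [8]. Polynomial bounds are known for K-matrices and for Morris's family of examples [9]. The unique sink property alone cannot give such a bound, since finding the sink of an abstract orientation takes superpolynomially many queries [22].

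Probabilistic analysis has explained the behavior of other pivot methods. There are quadratic average bounds for parametric methods [1], [2], [19], and there is the smoothed analysis of the shadow vertex method [18]. These methods follow a line by ratio tests. The pivot bounds of [3] and [11] also concern rules that compare magnitudes. The criss-cross method follows no line and improves no objective, and we know of no earlier polynomial average-case or smoothed bound for it.

We prove the following. The number $\kappa$, defined in Section 2, measures the norms of the complementary tableaus.

* For any P-matrix, a random order and Gaussian noise of deviation $\sigma$ on the right hand side $\bar q$, the expected number of pivots is at most $N^{O(\kappa^8)}(1+\|\bar q\|^2/\sigma^2)$ (Theorem 1).
* For Gaussian QPs in the range of dimensions (6), with the order and starting base of [12], the average is between $\Omega(N^{3/2})$ and $O(N^{3/2}\log^5N)$, outside an event of probability at most $1/N$ (Theorem 2). So the method is efficient also on many problems that are not definite.
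* For any P-matrix and any right hand side, a modified sign rule that is given a bound on $\kappa$ takes expected time $N^{O(\kappa^2\log 2\kappa)}$ (Theorem 3).

The proofs identify pivots with decreasing chains of indices. We bound how much infeasibility is passed down a chain, and we control the dependence between the steps of a chain by a volume preserving change of variables.

Several ingredients are borrowed. Lemma 1 is a form of the error bound of Chen and Xiang [4]. Lemma 3 uses backwards analysis [17], and its sum over chains resembles the analysis in [13]. Sign invariance is used as in [1], [2], [19]. The last step of Theorem 3 is an elimination argument of the kind used by Ye [21].

Section 2 collects the basic properties, Section 3 contains the smoothed bound, and Section 4 treats Gaussian programs and the modification. We write $[a]=\{1,\dots,a\}$, $\triangle$ for symmetric difference, and $\|\cdot\|$ for the Euclidean or spectral norm. We assume $N\ge2$.

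## 2 Basic properties

Let $A:m\times n$, $B:m\times k$ and $C:l\times n$ be matrices. As in [12], the QP is
$$\min\ c^Tx+\tfrac12\|Cx\|^2+\tfrac12\|\zeta\|^2\quad\text{subject to}\quad Ax+B\zeta\ge b,\ x\ge0 .$$
It is equivalent to the linear complementarity problem (LCP) of order $N=n+m$,
$$w-Mz=q,\qquad z,w\ge0,\qquad z^Tw=0,\tag{1}$$
where
$$z=\binom xy,\qquad M=\begin{pmatrix}C^TC&-A^T\\ A&BB^T\end{pmatrix},\qquad q=\binom{c}{-b}.$$

In Sections 2 and 3, $M$ may be any **P-matrix**, that is, any matrix with positive principal minors.

A complementary **base** is a set $S\subseteq[N]$. The variable $z_i$ is basic for $i\in S$, and $w_i$ is basic otherwise; this choice is the **state** of $i$. Let $p(S)=(z,w)$ be the basic solution and $u(S)\in\mathbb R^N$ the vector of basic values. Thus $G_Su(S)=q$, where $G_S$ is the base matrix. Index $i$ is **feasible** at $S$ if $u_i(S)\ge0$.

Fix the states outside a set $F$ as in $S$, and require feasibility on $F$. This is again an LCP with a P-matrix, so it has a unique solution point, which is continuous in $q$ [5]. If $q$ is **nondegenerate**, meaning that no basic value of any base is zero, the corresponding base is unique too. We denote it by $\mathrm{sol}_F(S)$ and write $\mathrm{sol}_a$ for $\mathrm{sol}_{[a]}$. A random $q$ with a density is almost surely nondegenerate.

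Let $\mathcal L=\{(z,Mz):z\in\mathbb R^N\}$. Let $\kappa(S)$ be the least number such that every $d\in\mathcal L$ has norm at most $\kappa(S)$ times the norm of its $S$-nonbasic part. Equivalently, $\kappa(S)^2-1$ is the squared norm of the tableau of $S$. Put
$$\kappa=\kappa(M)=\max_S\kappa(S).$$
Since $p(S)-p(\emptyset)\in\mathcal L$, we have
$$\|G_S\|\le\|(-M,I)\|=\kappa(\emptyset),\qquad \|G_S^{-1}\|\le1+\kappa(S).\tag{2}$$

Suppose that $\|M\|=1$ and $z^TMz\ge\mu\|z\|^2$ for all $z$. Then $d=(z,w)\in\mathcal L$ satisfies $\|d\|^2\le2z^Tw/\mu$, and hence $\kappa\le2/\mu$. Multiplying $M$ by a positive number changes no signs. So definite QPs with bounded condition number may be assumed to have bounded $\kappa$.

**Lemma 1.** *For $d=(z,w)\in\mathcal L$ and $\theta\in[0,1]^N$,*
$$\|d\|\le\kappa\,\big\|\big(\theta_iz_i+(1-\theta_i)w_i\big)_{i\le N}\big\|.$$
*Suppose that $j\in S\triangle S'$ and that all other indices of $S\triangle S'$ are feasible at both bases. Then*
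$$\|p(S)-p(S')\|\le\kappa\min\{|u_j(S)|,|u_j(S')|\},\tag{3}$$
*and $j$ is feasible at one of the two bases at least. In (3), $\kappa$ may be replaced by the maximum of $\kappa(T)$ over $S\cap S'\subseteq T\subseteq S\cup S'$.*

*Proof.* Let $\Theta=\mathrm{diag}(\theta)$ and $H(\theta)=\Theta+(I-\Theta)M$. For fixed $f$, let $d(\theta)\in\mathcal L$ be given by $H(\theta)z=f$. Both $\det H(\theta)$ and $\det H(\theta)\,d(\theta)$ are multilinear in $\theta$, and the determinant is positive at the vertices of the cube. Hence $d(\theta)$ is a convex combination of its values at the vertices of the smallest face containing $\theta$. At a vertex, $f$ is the nonbasic part of $d$ for some base. This proves the first claim.

Now take $d=p(S)-p(S')$. Outside $S\triangle S'$ let $\theta_i$ select the common nonbasic variable. If $u_i(S)u_i(S')\ge0$ and $i\in S\triangle S'$, the two components of $d$ at $i$ have a nonpositive product, so some $\theta_i$ makes their combination zero. At $j$ either component may be selected, which gives (3). If $j$ were infeasible at both bases, all combinations could be made zero, although $d\ne0$. $\square$

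## 3 The criss-cross method with a random order

**Algorithm I** (Klafszky and Terlaky [12]).

0. **Initialization.** Order the indices and start from $S=\emptyset$.
1. **General step.** If all indices are feasible, stop. Otherwise let $r$ be the least infeasible index. If the diagonal tableau entry of $r$ is nonzero, make the diagonal pivot $S\leftarrow S\triangle\{r\}$. If it is zero, make the least index exchange pivot of [12], or stop if there is none. Repeat.

For a P-matrix only diagonal pivots occur. Let $Z$ denote the number of pivots.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $M$ be a P-matrix, and let $q=\bar q+\sigma g$, where $\sigma>0$ and $g$ is a standard Gaussian vector. Order the indices uniformly at random, independently of $g$. Then*
$$\mathbb E Z\le N^{c_0\kappa^8}\big(1+\|\bar q\|^2/\sigma^2\big).$$

The proof needs four lemmas. We name the indices by their positions in the order.

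A **chain** is a sequence $J=(j_1>\dots>j_t)$. For nondegenerate $q$ it defines
$$S_1=\mathrm{sol}_{j_1-1}(\emptyset),\qquad S_{r+1}=\mathrm{sol}_{j_{r+1}-1}(S_r\triangle\{j_r\}),\qquad v_r=-u_{j_r}(S_r).$$
The chain is **active** if all $v_r$ are positive. Prefixes of an active chain are active. By (3),
$$\|p(S_{r+1})-p(S_r)\|\le\kappa|v_r|.\tag{4}$$

**Lemma 2.** *From any base, Algorithm I reaches feasibility on $[a]$ within $2^a-1$ pivots. For nondegenerate $q$, the pivots made from $\emptyset$ correspond bijectively to the active chains, with $J$ corresponding to the pivot on $j_t$ at $S_t$.*

*Proof.* We use induction on $a$, for an arbitrary starting base in place of $\emptyset$. The algorithm first reaches feasibility on $[a-1]$; these pivots correspond to the active chains inside $[a-1]$. If $a$ is then infeasible, the algorithm pivots on $a$ and restores feasibility on $[a-1]$. These pivots correspond to the active chains beginning with $a$. By Lemma 1, index $a$ is now feasible. $\square$

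**Lemma 3.** *Fix a nondegenerate $q$, and let $H_N=\sum_{j\le N}1/j$. For a random order,*
$$\mathbb E\sum_{J\text{ active},\ |J|=t}v_t^2\le4\|q\|^2\,\frac{(\kappa^4H_N)^t}{t!}.$$

*Proof.* Fix the positions $j_1>\dots>j_t$, with $t\ge2$. Condition on which pairs of variables occupy the positions above $j_t$. This determines $S_1,\dots,S_{t-1}$ and the base
$$R=\mathrm{sol}_{j_t}(S_{t-1}\triangle\{j_{t-1}\}).$$
The pair in position $j_t$ is uniform among the $j_t$ remaining pairs. By (3),
$$\sum_{i\in[j_t]\cap(R\triangle S_{t-1})}u_i(R)^2\le\kappa^2v_{t-1}^2 .$$

If $J$ is active, then $R\ne S_t$. So the state of $j_t$ in $R$ differs from its common state in $S_t$ and $S_{t-1}$. Applying (3) to $S_t$ and $R$ gives $v_t\le\kappa\,u_{j_t}(R)$. Hence the conditional expectation of $v_t^2\mathbf 1_{J\text{ active}}$ is at most $\kappa^4v_{t-1}^2/j_t$, and it is zero unless the prefix is active.

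For $t=1$ take $R=\mathrm{sol}_{j_1}(\emptyset)$. The same argument and (2) give the bound $4\kappa^4\|q\|^2/j_1$. Multiply these bounds and sum over the chains. $\square$

Lemma 3 does not limit the pivots with very small infeasibility. To count them we need the distribution of $u(S_t)$. The difficulty is that $S_t$ depends on $q$ through all the earlier steps. We therefore fix the last base and run the chain backwards.

Fix the order, a chain $J$ and a base $S\subseteq[j_1]$. Define
$$T_t=S,\qquad T_r=\mathrm{sol}_{j_{r+1}-1}(T_{r+1}\triangle\{j_r\})\quad(r<t).$$
The states of $T_r$ outside $[j_{r+1}-1]$ do not depend on $q$, so the point $p(T_r)$ is defined for every $q$. If $S=S_t$, then $T_r=S_r$ for all $r$. Put
$$\xi_i=\begin{cases}u_i(S)&\text{if } i\le j_t\text{ or }i>j_1,\\ u_i(T_{r+1})&\text{if } i=j_r,\ r<t,\\ u_i(T_r)&\text{if } j_{r+1}<i<j_r.\end{cases}$$

We **list** the indices as follows: first $1,\dots,j_t$; then $j_{t-1}$ and the indices between $j_t$ and $j_{t-1}$; then $j_{t-2}$ and the indices between $j_{t-1}$ and $j_{t-2}$; and so on. The indices above $j_1$ come last. Let
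$$\Omega_S=\{q:\ \xi_i\ge0\text{ for all }i\in[j_1]\setminus J\}.$$

**Lemma 4.**

(a) *The difference $\xi_i-u_i(S)$ depends only on $M$ and on the entries of $u(S)$ listed before $i$. Thus $q\mapsto\xi$ is a bijection that multiplies volumes by a constant.*

(b) *If $\xi$ and $\xi'$ agree outside $[j_t-1]$, their preimages satisfy $\|q-q'\|\le(2\kappa)^t\|\xi-\xi'\|$.*

(c) *A nondegenerate $q$ lies in $\Omega_{S_t}$, and it lies in $\Omega_S$ for at most $2^t$ bases $S$.*

*Proof.* (a) For $r<t$, the base $T_r$ differs from $S$ only on $E_r=[j_{r+1}]\cup\{j_r\}$. The components of $p(T_r)$ on $E_r$ are determined by the rows $E_r$ of the tableau of $S$, and hence by the entries of $u(S)$ on $E_r$. For $i\notin E_r$, row $i$ expresses $u_i(T_r)-u_i(S)$ through these components. Whenever $\xi_i$ is read from $T_r$, all of $E_r$ is listed before $i$. So $u(S)\mapsto\xi$ is a triangular shear, and it preserves volume.

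(b) Let $\delta_r$ be the difference between the points $p(T_r)$ for $q$ and for $q'$. Let $a_r$ be the norm of its components with indices in $[j_r]$, so that $a_t=\|\xi-\xi'\|$. The vector $d_r=\delta_r-\delta_{r+1}$ belongs to $\mathcal L$. We apply Lemma 1 to it, choosing $\theta$ as follows.

* For $i<j_{r+1}$, both points defining $\delta_r$ are feasible at $i$. Choose $\theta_i$ so that the combination for $\delta_r$ vanishes.
* For $i=j_r$, both components of $\delta_{r+1}$ vanish. Select the variable that is nonbasic in $T_r$.
* For any other $i$, select the variable that is nonbasic at all four points.

This gives $\|d_r\|\le\kappa a_{r+1}$. Since $\delta_r$ vanishes between $j_{r+1}$ and $j_r$, we get $a_r\le(1+\kappa)a_{r+1}$.

For each $i\ge j_t$, both components at $i$ vanish in some $\delta_r$. Therefore
$$\|\delta_t\|\le a_t+\sum_{r<t}\|d_r\|\le(1+\kappa)^{t-1}a_t .$$
Now use $q-q'=(-M,I)\delta_t$ and (2).

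(c) The first claim holds because $S_r$ is feasible on $[j_r-1]$. For the second, fix $S\cap J$ and suppose that $q\in\Omega_S$. For $t\geq 2$, the base $T_1$ is feasible on $[j_1]\setminus\{j_1,j_2\}$, and its other states are known. So $q$ determines $T_1$, and with it the states of $S$ between $j_2$ and $j_1$. In the same way $q$ determines $T_2,T_3,\dots$ in turn. Finally it determines $T_t=S$, which is feasible on $[j_t-1]$. $\square$

Let $\mathcal B$ be the event $\|g\|\le3\sqrt N$, and put $\eta_t=\sigma/(4N(2\kappa)^t)$.

**Lemma 5.** *Fix the order, a chain of length $t$, a set $I\subseteq[j_t-1]$ and a number $0<\rho\le\eta_t$. Then*
$$\Pr\big(\mathcal B\text{ and }u_i(S_t)\le\rho\text{ for all }i\in I\big)\le e\,2^t(\rho/\eta_t)^{|I|}.$$

*Proof.* Fix $S$, and use $\xi$ as coordinates. Consider a point of $\mathcal B\cap\Omega_S$ with $\xi_I\in[0,\rho]^I$, and replace $\xi_I$ by any point of $[0,\eta_t]^I$. The new point lies in $\Omega_S$. By Lemma 4(b), $g$ moves by at most $1/(4\sqrt N)$, so the Gaussian density falls by a factor of at most $e$. By Lemma 4(a) and Fubini's theorem,
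$$\Pr(\mathcal B\cap\Omega_S\cap\{\xi_I\le\rho\})\le e(\rho/\eta_t)^{|I|}\Pr(\Omega_S).$$
Sum over $S$ and apply Lemma 4(c). $\square$

*Proof of Theorem 1.* We count active chains. Gaussian concentration gives $\Pr(\mathcal B^c)\le e^{-2N}$, so the event $\mathcal B^c$ contributes at most 1. Put
$$\rho_t=\frac{\eta_t}{64N^3},\qquad \tau_t=\frac{\rho_t}{\kappa N}.$$
Call a chain of length $t$ **crowded** if, for some $r\le t$, at least $t/2$ indices $i<j_r$ satisfy $u_i(S_r)\le\rho_t$.

*Crowded chains.* By Lemma 5, the probability that $\mathcal B$ holds and a given chain is crowded is at most
$$t\,e\,2^t(N\rho_t/\eta_t)^{\lceil t/2\rceil}\le t\,e\,(4N)^{-t}.$$
There are at most $N^t$ chains of length $t$. So these chains contribute at most $e\sum_t t4^{-t}<2$.

*The other chains.* Let $J$ be active and not crowded. Let $s$ be the last $r$ with $v_r\ge\tau_t$, or $s=0$ if there is none. For $r\ge s+2$, inequality (4) gives
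$$u_{j_r}(S_{s+1})\le\tau_t+(r-s-1)\kappa\tau_t\le\rho_t .$$
Fewer than $t/2$ indices below $j_{s+1}$ have such a small value. It follows that $t\le2s+1$. It also follows that, for given $t$, the prefix of length $s$ has at most $N2^{t/2}$ completions of this kind: choose $j_{s+1}$, and then a subset of those indices.

The case $s=0$ gives at most $N$ chains. The number of remaining chains is at most
$$\sum_{s\ge1}\ \sum_{t=s}^{2s+1}N2^{t/2}\tau_t^{-2}\sum_{J'\text{ active},\ |J'|=s}v_s^2 .$$
Here $\tau_t^{-2}=2^{16}\kappa^2N^{10}(2\kappa)^{2t}/\sigma^2$, and $\sum_{t\le2s+1}2^{t/2}(2\kappa)^{2t}\le12\kappa^2(36\kappa^4)^s$. By Lemma 3 the expectation is at most
$$2^{22}\kappa^4N^{11}\exp(36\kappa^8H_N)\,\frac{\mathbb E\|q\|^2}{\sigma^2}.\tag{5}$$
Since $H_N\le\frac52\ln N$ and $\mathbb E\|q\|^2=\|\bar q\|^2+N\sigma^2$, the theorem follows. $\square$

## 4 A special case and a modification

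### 4.1 Gaussian quadratic programs

Let the entries of $A,B,C$ be centered Gaussian variables of variance $1/N$. Let those of $b,c$ be standard Gaussian variables, with all entries independent. Fix $\varepsilon>0$ and assume
$$l\ge\frac n2+\varepsilon N,\qquad k+\frac n2\ge\frac m2+\varepsilon N,\qquad n\ge\varepsilon N,\qquad k,l\le \frac N\varepsilon.\tag{6}$$

The first inequality allows a singular Hessian. The second allows $k=0$, that is, ordinary constraints $Ax\ge b$. Apart from the margin $\varepsilon N$, it is the threshold for feasibility given by Wendel's theorem [20]. The last two only keep the dimensions proportional. As in [12], the indices of $x$ come first in the order.

**Theorem 2.** *Under (6), for all sufficiently large $N$ there is an event $\mathcal E$ with $\Pr(\mathcal E)\ge1-1/N$ on which Algorithm I solves the QP by diagonal pivots only. Moreover*
$$c_1N^{3/2}\le\mathbb E(Z\mid\mathcal E)\le c_2N^{3/2}\log^5N,$$
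*where $c_1,c_2>0$ depend only on $\varepsilon$. In particular, $Z\le N^{3/2}\log^6N$ with probability tending to 1.*

Until the last step of the proof we replace $M$ by the P-matrix $M+\lambda I$, where $0<\lambda\le1$. The letter $K$ denotes constants that depend only on $\varepsilon$ and may change from line to line. An event is **negligible** if its probability is $N^{-\omega(1)}$, uniformly in $\lambda$ and in the indices involved. All chains considered have length at most 6.

The **sign change** at $i$ negates row and column $i$ of $M$, and also $q_i$. It preserves the distribution of the data. For every base $S$ it negates $u_i(S)$ and leaves the other basic values unchanged.

**Lemma 6.** *Fix a chain $J$ of length $t$.*

(a) *For $D\subseteq\{j_t,\dots,j_1\}$, let $\mathcal A_D$ be an event invariant under sign changes at indices above $j_t$. The probability that $\mathcal A_D$ occurs for $D=S_t\setminus[j_t-1]$ is at most $2^t$ times the average of $\Pr(\mathcal A_D)$ over all $D$.*

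(b) *Let $\xi$ be computed from $S=S_t$. For any positive numbers $\rho_2,\dots,\rho_t$,*
$$\Pr\big(\kappa(\emptyset)\le K\text{ and }|\xi_{j_r}|\le\rho_r\text{ for }2\le r\le t\big)\le2^t\prod_{r=2}^tK\rho_r .$$

*Proof.* Fix $S$. The sign change at $i$ negates $\xi_i$ and does not affect the entries of $\xi$ listed before $i$. So for any set $I$ of indices, almost surely exactly one combination of sign changes in $I$ makes $\xi_I$ positive. It is found by going through $I$ in the listed order.

(a) Take $I=\{j_t,\dots,j_1\}\setminus J$. The vector $\xi_I$ depends on $S$ only through $D=S\setminus[j_t-1]$, and it is positive when $S=S_t$. By the preceding remark,
$$\Pr(\mathcal A_D\cap\{\xi_I>0\})=2^{-|I|}\Pr(\mathcal A_D).$$
Sum over the $2^{|I|+t}$ sets $D$.

(b) Take $I=[j_1]\setminus J$. For each of the $2^{|I|+t}$ bases $S$, we must bound the probability that $\xi_I>0$ and the stated inequalities hold. It equals $2^{-|I|}$ times the probability that they hold after the signs in $I$ have been corrected.

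Condition on the original $M$. Then $u(S)$ is Gaussian with inverse covariance $G_S^TG_S$, whose norm is at most $K^2$. So the conditional density of any entry, given any set of other entries, is at most $K/2$. By Lemma 4(a), the corrected $\xi_{j_r}$ equals $u_{j_r}(S)$ plus a function of $M$ and the entries listed earlier. Successive conditioning gives the product. $\square$

*Proof of Theorem 2.*

**Step 1. Balanced bases.** Let $s_x$ and $s_y$ be the numbers of $x$-indices and $y$-indices in $S$. Call $S$ **balanced** if $s_x\le l-\varepsilon N/2$, and either $s_y=0$ or $s_y\le k+s_x-\varepsilon N/2$.

We use two standard bounds for a $\mu\times\nu$ standard Gaussian matrix $\Gamma$. First, $\|\Gamma\|\le\sqrt\mu+\sqrt\nu+h$ except with probability $e^{-h^2/2}$ [6]. Second, if $\mu\ge\nu+4$ and $h\ge1$, its least singular value is at least $(\mu-\nu+1)/(eh\sqrt\mu)$ except with probability $h^{-(\mu-\nu+1)}$ [10, Proposition 10.4].

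Take a union bound over all bases. Outside a negligible event, $A,B,C$ have norm at most $K$. Moreover, for every balanced $S$ and all $(x,y)$ supported on $S$,
$$\|x\|\le K\|Cx\|,\qquad \|y\|\le K\big(\|B^Ty\|+\|(A^Ty)_S\|\big).$$

Suppose that such a vector $(x,y)$ has norm 1 and that its image under $M_{SS}$ has norm $r\le1$. Taking the inner product gives $\|Cx\|^2+\|B^Ty\|^2\le r$, so $\|x\|\le K\sqrt r$. The first block row then gives $\|(A^Ty)_S\|\le K\sqrt r$, so $\|y\|\le K\sqrt r$. Thus $r\ge1/K$, and
$$\kappa(S)\le K\quad\text{for every balanced }S.\tag{7}$$

Put $\delta=\varepsilon/8$. Call $S\subseteq[j_1]$ **safe** if every subset of $[j_1]$ within Hamming distance $\delta N$ of $S$ is balanced. By (6) and the binomial tail bound, a uniformly random subset of $[j_1]$ is safe outside a negligible event. This remains true if two of its states are prescribed.

**Step 2. Two consecutive indices of a chain.** Let $t\ge2$, $a=j_t$ and $j=j_{t-1}$. Let $D\subseteq\{a,\dots,j_1\}$ be uniformly random and independent of the data. For $\alpha,\beta\in\{0,1\}$, give $a$ the state $\alpha$ and $j$ the state $\beta$ in $D$, where 1 means that $z$ is basic. Then apply $\mathrm{sol}_{a-1}$, and call the result $U^{\alpha\beta}$.

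We claim that the following hold outside a negligible event.

1. The four bases are safe, and their basic values have modulus at most $\log N$.
2. Inequality (3) holds, with $K$ in place of $\kappa$, for any two of them that differ in just one of $\alpha,\beta$.
3. $|u_a(U^{00})-u_a(U^{01})|\le KN^{-1/2}\log N\,\|p(U^{00})-p(U^{01})\|$.

Let $U$ be one of the four bases. By sign changes in $[a-1]$, the base $U$ and the moduli of its basic values are distributed as if its states on $[a-1]$ were uniform and independent of the data. For a fixed balanced base and a matrix satisfying Step 1, the vector $u$ is Gaussian with covariance between $K^{-2}I$ and $K^2I$, by (2) and (7). This proves claim 1. It also shows that, for a small constant $\eta>0$, at most $\delta N/2$ basic values have modulus below $\eta$: the probability of failure is at most $2^N(K\eta)^{\delta N/2}$ plus a negligible term.

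For claim 2, let $i\in\{a,j\}$ and $v=|u_i(U)|$. Deform $q$ by multiplying $u_i(U)$ by $h\in[0,1]$ and keeping the other entries of $u(U)$. For this right hand side, let $f(h)$ be the distance between $p(U)$ and the point obtained by switching the state of $i$ and solving on $[a-1]$. The function $f$ is continuous, and $f(0)=0$.

Let $K$ be the constant of (7). If $f(h)\le2Kv$, then at most $\delta N/2+(2Kv/\eta)^2<\delta N-1$ basic variables of $U$ with index below $a$ have become zero. So all bases between the two are balanced, and Lemma 1 gives $f(h)\le Kv$. By continuity this holds up to $h=1$. Claim 2 follows. We also see that the two bases are within distance $\delta N$ of each other.

For claim 3, note that $z_a=0$ at $U^{00}$ and $U^{01}$. The difference $(\Delta x,\Delta y)$ of their $z$-parts does not depend on the data belonging to index $a$. If $a$ is an $x$-index, the difference of the two values $u_a$ is
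$$C_{\cdot a}^T(C\Delta x)-A_{\cdot a}^T\Delta y .$$
Given the other data, this is a centered Gaussian variable of variance $(\|C\Delta x\|^2+\|\Delta y\|^2)/N$. For a $y$-index use the rows $A_{a\cdot}$ and $B_{a\cdot}$ in the same way. Claim 3 follows.

All three claims are invariant under sign changes above $a$. By Lemma 6(a), they also hold outside a negligible event for $D=S_t\setminus[a-1]$.

**Step 3. The infeasibility shrinks along a chain.** For this $D$ we have $S_{t-1}=U^{\alpha\beta}$ and $S_t=U^{\alpha,1-\beta}$ for some $\alpha,\beta$. Suppose that $J$ is active. Then $a$ is feasible at the first base and infeasible at the second.

For each value of $\beta$, exactly one of $U^{0\beta},U^{1\beta}$ is feasible at $a$. Hence $u_a(U^{00})$ and $u_a(U^{01})$ have opposite signs. Let $X$ be the sum of their moduli. Claims 2 and 3 give
$$X\le K\frac{\log N}{\sqrt N}\,|u_j(U^{0\beta})|\le K\frac{\log N}{\sqrt N}\,(v_{t-1}+KX),\qquad v_t\le KX .$$
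For large $N$ it follows that $v_t\le KN^{-1/2}(\log N)\,v_{t-1}$.

Apply this to every prefix, and use $v_1\le\log N$. Outside a negligible event, an active chain satisfies
$$|\xi_{j_r}|\le Kv_r\le KN^{-(r-1)/2}\log^rN\qquad(2\le r\le t).$$
By Lemma 6(b), the expected number of active chains of length $t\le6$ is at most
$$K\,N^{\,t-t(t-1)/4}(\log N)^{2+3+\dots+t}.\tag{8}$$
For $t=1,\dots,6$ the exponents of $N$ are
$$1,\quad \tfrac32,\quad\tfrac32,\quad1,\quad0,\quad-\tfrac32 .$$
So the expected number of active chains of length at most 5 is $O(N^{3/2}\log^5N)$. A longer active chain exists with probability at most $N^{-3/2+o(1)}$.

**Step 4. The lower bound.** Fix $a<j\le n$. Let $D$ be a uniform set of indices strictly between $a$ and $j$, and define $U^{\alpha\beta}$ as before. Let $\mathcal C_D$ be the event that $u_a(U^{00})$ and $u_a(U^{01})$ have opposite signs.

The chain $(j,a)$ is active with $S_1\setminus[a]=D$ exactly when $\mathcal C_D$ holds and $\mathrm{sol}_a(D)$ is feasible between $a$ and $j$ and infeasible at $j$. By sign changes at $a+1,\dots,j$, this has probability $2^{-(j-a)}\Pr(\mathcal C_D)$. So the chain is active with probability half the average of $\Pr(\mathcal C_D)$.

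Let $x,x'$ be the $x$-parts of $U^{00},U^{01}$; their $y$-parts vanish. Steps 1 and 2 give, outside a negligible event,
$$\|Cx\|,\ \|Cx'\|\le K\sqrt N,\qquad\|C(x-x')\|\ge|u_j(U^{00})|/K .$$
Here $u_j(U^{00})$ is $c_j$ plus an independent term, so its modulus exceeds $1/2$ with probability at least $0.6$. Thus, with probability at least $1/2$, both $\|Cx\|$ and $\|Cx'\|$ are at most $K\sqrt N$ and $\|C(x-x')\|\ge1/K$. This event is independent of $C_{\cdot a}$ and $c_a$.

On this event, with conditional probability at least $1/2$, the numbers $C_{\cdot a}^TCx$ and $C_{\cdot a}^TCx'$ have modulus at most $K$ and differ by at least $1/(K\sqrt N)$. Then $-c_a$ falls between them with probability at least $1/(K\sqrt N)$, and this is the event $\mathcal C_D$. Summing over $a<j\le n$, the expected number of active chains of length 2 is at least $N^{3/2}/K$.

**Step 5. Removing $\lambda$.** Almost surely every basic value is a nonzero rational function of $\lambda$. So all signs, and with them the whole run, are constant for small $\lambda>0$. Our estimates are uniform in $\lambda$, and they pass to this limiting run by bounded convergence.

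Let $\mathcal E$ be the event that the limiting run has no active chain of length 6 and visits only balanced bases. Each visited base is $\emptyset$ or is adjacent to some $S_t$. For $t\ge2$ the base $S_t$ is safe by Step 2, and $S_1$ is a uniformly random subset of $[j_1-1]$. So (8) gives $\Pr(\mathcal E^c)\le N^{-3/2+o(1)}$.

For $\lambda=0$, the argument of Step 1 shows that balanced bases are almost surely nonsingular. Their basic values are almost surely nonzero. A diagonal tableau entry is the ratio of the principal minors of two adjacent bases. Hence on $\mathcal E$ Algorithm I follows the limiting run by diagonal pivots and ends at a solution of (1).

The upper bound follows from (8). For the lower bound, the chains of length 2 contribute at most $N^2\Pr(\mathcal E^c)=o(N^{3/2})$ on $\mathcal E^c$. The last assertion is Markov's inequality. $\square$

### 4.2 A modification for arbitrary right hand sides

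Theorem 1 uses the noise only to limit the pivots with small infeasibility. The next rule gives up exact solution of the subproblems instead. It has an integer parameter $\gamma$. Put $\nu=\lceil\log_22\gamma\rceil$.

**Algorithm IV.** From any base, repeat Sweep$([N])$ until all indices are feasible. The procedure Sweep$(F)$ is as follows.

* If $|F|\le\gamma$, run Algorithm I from the current base on the indices of $F$.
* Otherwise delete $\lceil|F|/\gamma\rceil$ uniformly random indices from $F$ to obtain $F'$, and call Sweep$(F')$ $\nu$ times.

Every pivot is a diagonal pivot on an infeasible index, and only signs of basic variables are read.

**Theorem 3.** *Let $M$ be a P-matrix with $\kappa(D_1MD_2)\le\kappa$ for some positive diagonal matrices $D_1,D_2$. Let $\gamma=\lceil16\kappa^2\rceil$. For every $q$, Algorithm IV solves (1) with an expected number of $N^{O(\kappa^2\log2\kappa)}$ pivots and arithmetic operations.*

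*Proof.* Positive diagonal scaling preserves all signs, so we may assume $\kappa(M)\le\kappa$. During a call of Sweep$(F)$, the solution point $p_F$ of the subproblem on $F$ does not change. Let $e_F(S)$ be the norm of the $S$-nonbasic part of $p_F$. If $e_F(S)=0$, then $p(S)=p_F$.

We show by induction that Sweep$(F)$ reduces $e_F^2$ in expectation to at most half its value. For $|F|\le\gamma$ it reduces it to zero.

Otherwise let $S$ be the starting base and $e=e_F(S)$. Let $f$ be the norm of the $S$-nonbasic components of $p_F$ with indices in $F\setminus F'$. Then $f\le e$ and $\mathbb Ef^2\le2e^2/\gamma$. Both $p_F$ and $p_{F'}$ are feasible on $F'$, so Lemma 1 gives $\|p_F-p_{F'}\|\le\kappa f$. Therefore $e_F$ and $e_{F'}$ differ by at most $\kappa f$ at every base, and in particular $e_{F'}(S)\le2\kappa e$. After the $\nu$ recursive calls,
$$\mathbb Ee_F^2\le2\cdot2^{-\nu}\cdot4\kappa^2e^2+2\kappa^2\,\mathbb Ef^2\le e^2/2 .$$

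Let $X_s$ be the value of $e_{[N]}^2$ after $s$ sweeps. It is a subset sum of the at most $N$ positive numbers $a_i$ that are squares of components of the solution. So $X_s$ is zero or lies in one of the intervals $[a_i,Na_i]$.

After the first visit to such an interval, the probability that $X\ge a_i$ holds $h$ sweeps later is at most $N2^{-h}$. Each interval is therefore visited at most $\log_2N+3$ times in expectation, and $O(N\log N)$ sweeps suffice on average.

The recursion has depth at most $\gamma\ln N+1$. By Lemma 2, one sweep makes at most $2^\gamma\nu^{\gamma\ln N+1}$ pivots, and the other work is within a polynomial factor of this bound. $\square$

A triangular P-matrix can be scaled arbitrarily close to the identity. So Theorem 3 applies with $\kappa=2$ to all such matrices, including those of Murty's exponential examples [15].

## 5 Summary

The efficiency that Klafszky and Terlaky attributed to the definite case holds in a precise sense. For a bounded condition number, the least index method with a random order has polynomial smoothed complexity. For Gaussian programs satisfying (6) the exponent is $3/2$, even when the matrix is only semidefinite, and with high probability no active chain has more than five indices.

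These results do not give a polynomial sign rule for all convex QPs. The exponents in Theorems 1 and 3 grow with $\kappa$, and Theorem 2 says nothing about the mean on its exceptional event. Condition (6) also excludes linear programs, for which exchange pivots are essential. The average behavior of the criss-cross method on Gaussian linear programs is not settled here.
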